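# Size Limits of Distributed Small-Signal Stability Conditions for Unbalanced Radial Microgrids with Local Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stability conditions promise that a microgrid of any size can be certified one neighborhood at a time. This work shows that phase unbalance and shunt loads together defeat that promise. The setting is a radial three-phase feeder with dynamic phasor lines, whose leaves carry droop-controlled inverters that supply their own resistive loads. Feeders with arbitrarily small unbalance and arbitrarily light loads are constructed that are unstable for every *P-f* droop gain. Consequently, every condition of bounded radius that is valid for all sizes is 100% conservative on some three-inverter network.

The dependence on size is also determined. Suppose there are $N$ inverters, the line impedance angles span an interval of length $\alpha$, the unbalance is $\delta$, and twice the product of load and *Q-V* gain varies by $\Delta$. Instability can occur once $\Delta\delta^2N^{\gamma_*}$ exceeds a constant, where $\gamma_*=\log_2\sec(\alpha/2)$. For each $\gamma>\gamma_*$, stability is guaranteed when $\Delta\delta^2N^{\gamma}$, $\delta$, and three local quantities are sufficiently small.

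## Nomenclature

| Symbol | Meaning |
|---|---|
| $\phi,\rho$ | Deviations of positive-sequence voltage angle and magnitude |
| $v=(\phi,u)$ | Bus voltage deviation, in $\mathbb R\times\mathbb R^5$ |
| $J=(P,x)$ | Line flow, in $\mathbb R\times\mathbb R^5$ |
| $m_p,m_q,\tau$ | *P-f* gain, *Q-V* gain, filter time constant |
| $\omega_0$ | Nominal angular frequency |
| $d_i,\ \Delta$ | Load factor of inverter $i$, and $\max d_i-\min d_i$ |
| $\ell_e$ | Electrical length of line $e$ |
| $\delta,\ \alpha$ | Unbalance, and spread of impedance angles |
| $W,\ \mathbf d$ | Static impedance and load vector of a subtree |

## I. Introduction

Inverter-based microgrids grow by small additions, and repeating a network-wide eigenvalue study after each one is unattractive. Distributed conditions avoid this by examining only a bus and its surroundings. Nandanoori, Kundu, Du, Tuffner, and Schneider [1] proposed pairwise conditions of this kind for networks with two features typical of distribution systems: phase unbalance and shunt loads. They also measured the conservativeness of those conditions. This work asks how far any distributed condition can go when both features are present.

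### A. Review of Relevant Works

The conditions in [1] extend the Lyapunov construction of Vorobev *et al.* [2], which has no shunt elements. The extension to loads meets a difficulty. The last inequality of [1, Theorem 1] requires $2[B]_{ik}-[\tilde G]_{ik}$ to dominate a matrix that is positive semidefinite when $[\Lambda_q]_{ik}-[B']_{ik}/\tau\succ0$, as the proof there requires. For two inverter buses, $[B]_{ik}$ annihilates $(1,1)^\top$. The inequality as printed therefore fails if either bus has a resistive load. It is natural to ask whether a better local construction would remove this difficulty.

Later certificates treat uniform $R/X$ ratios [3], balanced dynamic networks [4], loaded lossless networks [5], and general quadratic constraints [6]. Gorbunov *et al.* [7] optimize over multipliers, so that infeasibility excludes a given family of certificates. Peng and Liu [8] formalize the principle that a test cannot separate stable and unstable systems which report the same information. That principle is used in Section IV; the contribution here is the construction of such systems for every radius.

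Grid-forming control on unbalanced networks is studied in [9], and the effect of impedance unbalance on one inverter in [10]. It is also known that eliminating interior buses of an AC network can reverse the sign of a coupling [11]. To the author's knowledge, no earlier work shows an obstruction to all conditions of bounded radius for these feeders, or determines its dependence on size.

### B. Summary of Contributions

For the radial feeders of Section II, at the operating point where each inverter supplies its own load, the following are proved.

1. There are feeders with $\Delta\delta^2N^{\gamma_*}=40$ that are unstable for all *P-f* gains and filter constants. Instability also occurs on complete binary trees with identical inverters, arbitrarily light loads, and lines arbitrarily close to one balanced line (Theorem 1).
2. For $\gamma>\gamma_*$ and small unbalance, three local inequalities and a bound on $\Delta\delta^2N^\gamma$ guarantee stability (Theorem 2). No size restriction remains if the lines are balanced or the load factors are equal.
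3. Every test of bounded radius that is valid for all sizes rejects some stable three-inverter star at arbitrarily small *P-f* gains (Corollary 1).

Section II gives the model, Section III proves the two theorems, Section IV draws consequences, and Section V concludes.

## II. Description of Feeder Model

### A. Electromagnetic Model

A *feeder* is a finite tree whose $N$ leaves carry inverters. The other buses, of which there is at least one, are *passive*: they have no injection. Line $e$ has impedance $Z_e=R_e+jX_e$, where $R_e$ and $X_e$ are real, symmetric, positive definite $3\times3$ matrices.

Inverter $i$ holds a balanced voltage and has a balanced resistive load of conductance $G_i\ge0$ at its terminal. Its active power, reactive power, and voltage set points are $G_i$, $0$, and $1$ p.u. The state with equal voltages and no line currents is thus an exact equilibrium. The dynamic phasor model [1, (1)–(4)] is linearized there.

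Let $\mathbf h_+$, $\mathbf h_-=\overline{\mathbf h_+}$, and $\mathbf h_0$ be the orthonormal positive-, negative-, and zero-sequence vectors. In this basis, write a voltage deviation as $(\rho+j\phi,U,U')$. Write $j$ times a line current as $(Q+jP,w,w')$. Identifying $\mathbb C$ with $\mathbb R^2$, set

$$v=(\phi,u),\quad u=(\rho,U,U'),\qquad J=(P,x),\quad x=(Q,w,w').$$

Orient the lines away from a passive root. For a line $e$ from $k$ to $i$, put $\nabla v_e=v_k-v_i$. Flows are conserved at passive buses, and

$$\nabla v_e=(A_e+sM_e/\omega_0)J_e,\tag{1}$$

where $A_e$ and $M_e$ are the real $6\times6$ matrices of $-jZ_e$ and $-jX_e$.

Let $J_i$ be the flow into leaf $i$. There $U_i=U_i'=0$, and

$$\tau_i\ddot\phi_i+\dot\phi_i=m_{p,i}(P_i-2G_i\rho_i),\qquad \tau_i\dot\rho_i+\rho_i=m_{q,i}Q_i,$$

with positive gains and time constants. In terms of the *load factor* $d_i=2G_im_{q,i}$, a mode with $\operatorname{Re}s\ge0$ satisfies

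$$\rho_i=\frac{m_{q,i}Q_i}{1+\tau_is},\qquad s\phi_i=\frac{m_{p,i}}{1+\tau_is}\Big(P_i-\frac{d_iQ_i}{1+\tau_is}\Big).\tag{2}$$

For nonreal $s$, the six real coordinates are complexified. The feeder is *stable* if zero, which corresponds to a common rotation, is an algebraically simple eigenvalue and all other eigenvalues have negative real part.

Fix $0<\theta_1<\theta_2<\pi/2$ and $\kappa\ge1$. A feeder has *unbalance at most $\delta$* if each line admits a balanced matrix $Z_e^0$, with eigenvalue $z_e$ on $\mathbf h_\pm$ and $z_e'$ on $\mathbf h_0$, such that

$$\arg z_e,\ \arg z_e'\in[\theta_1,\theta_2],\qquad \ell_e:=|z_e|\le|z_e'|\le\kappa\ell_e,\qquad \|Z_e-Z_e^0\|\le\delta\ell_e.\tag{3}$$

Matrix norms are spectral norms, and $\ell_i$ denotes the length of the line at leaf $i$. Put

$$\alpha=\theta_2-\theta_1,\qquad \gamma_*=\log_2\sec(\alpha/2)\in(0,\tfrac12).$$

Tellegen's identity (summation by parts) is used throughout. If a flow is conserved at passive buses, apart from an injection $J_{\rm in}$ at bus $k$, then every bus function $\psi$ satisfies

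$$\sum_e\nabla\psi_e^HJ_e=\psi_k^HJ_{\rm in}-\sum_{\text{leaves }i}\psi_i^HJ_i.\tag{4}$$

### B. Static Model of a Subtree

At $s=0$, the *Q-V* droop can be absorbed into the leaf lines. On such a line, let $\bar A_e$ be $A_e$ with $m_{q,i}$ added to its $(\rho,Q)$ entry. On other lines let $\bar A_e=A_e$. Let $\Pi$ delete the $\phi$ component. The *static equations* are flow conservation together with

$$\nabla u_e=\Pi\bar A_eJ_e,\qquad u_i=0\ \text{ and }\ P_i=d_iQ_i\ \text{ at leaves}.\tag{5}$$

A *part* is either a single leaf, or a nonempty set of lines leaving one bus together with everything below them. A part is *regular* if its static equations have a unique solution for each total flow $x$ entering at its top bus. The top voltage and total active flow are then

$$u=Wx,\qquad P=\mathbf d^\top x.$$

Call $\mathbf d$ the *load vector*. The following rules are immediate, with $e_Q$ denoting the first unit vector of $\mathbb R^5$.

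- **Leaf.** A leaf is regular, with $W=0$ and $\mathbf d=d_ie_Q$.
- **Series.** Placing line $e$ above a regular part preserves regularity and $\mathbf d$. It adds to $W$ the matrix $W_e$ defined by $W_ex=\Pi\bar A_e(\mathbf d^\top x,x)$.
- **Parallel.** Two regular parts at one bus form a regular part if $W_1+W_2$ is invertible. The flow divides according to $W_1x_1=W_2x_2$ and $x_1+x_2=x$, and $\mathbf d^\top x=\mathbf d_1^\top x_1+\mathbf d_2^\top x_2$.

## III. Main Results: Size-Dependent Stability Limits

### A. Construction of an Unstable Feeder

Negative-sequence current in an unbalanced line moves reactive power between inverters. The *Q-V* droop turns this into a voltage change, and a load turns that into active power. Junctions of unlike conductors amplify the effect. A second unbalanced line then converts the active power back into negative-sequence current, closing a feedback loop.

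Fix $0<\delta<\sin\theta_1$, $0<d\le1$, and $m_q>0$. All lines will have the form

$$Z=L\,(e^{j\theta}I+jS_b),\qquad S_b=b\,\mathbf h_-\mathbf h_+^H+\bar b\,\mathbf h_+\mathbf h_-^H,\tag{6}$$

with $\theta\in\{\theta_1,\theta_2\}$ and $|b|\in\{0,\delta\}$. The matrix $S_b$ is real and symmetric, with norm $|b|$. Hence resistance and reactance are positive definite, and (3) holds.

Write $\zeta=X-jR$, where $X=\sin\theta$ and $R=\cos\theta$. The static drop in $u$ per unit length is

$$\big(XQ+RP+\operatorname{Re}(\bar bw),\ \ \zeta w+b(Q+jP),\ \ \zeta w'\big).\tag{7}$$

A load vector has *type* $(\lambda,g)$ if $P=\lambda Q+\operatorname{Re}(\bar gw)$.

*1) A pair of inverters.* Join two leaves to one bus by lines of length $L_0$ and angle $\theta_1$. The first has load factor $d$ and a balanced line. The second has no load and $|b|=\delta$. Equality of the negative-sequence drops gives $w_2=(w-bQ_2/\zeta)/2$. With $m=m_q/L_0$, equality of the drops in $\rho$ then gives

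$$k_1Q_1=k_2Q_2+\tfrac12\operatorname{Re}(\bar bw),\qquad k_1=X+Rd+m,\quad k_2=X(1-\delta^2/2)+m.$$

The zero-sequence flow divides equally. Since $P=dQ_1$, the part is regular, and its type is

$$\lambda=\frac{dk_2}{k_1+k_2}\in(0,1),\qquad g=\frac{db}{2(k_1+k_2)}.\tag{8}$$

The phase of $g$ can be chosen freely. Its modulus $g_0$ is positive, and $g_0\ge d\delta/10$ if $L_0\ge m_q$.

*2) An amplifying junction.* Take regular parts of types $(\lambda,g_1)$ and $(\lambda,g_2)$. Join them to a new bus by balanced lines of length $L$ and angles $\theta_1,\theta_2$. As $L\to\infty$, the two branch impedances divided by $L$ tend to the maps

$$x\mapsto\big((X_i+R_i\lambda)Q+R_i\operatorname{Re}(\bar g_iw),\ \zeta_iw,\ \zeta_iw'\big),\qquad i=1,2.$$

Their sum is block triangular and invertible. In the limit,

$$w_1=\frac{\zeta_2w}{\zeta_1+\zeta_2},\qquad w_2=\frac{\zeta_1w}{\zeta_1+\zeta_2}.$$

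Given a target $g$, choose

$$\bar g_1=\bar g\,\frac{\zeta_1+\zeta_2}{2\zeta_2},\qquad \bar g_2=\bar g\,\frac{\zeta_1+\zeta_2}{2\zeta_1}.$$

The limiting type is then $(\lambda,g)$, although $|g_1|=|g_2|=|g|\cos(\alpha/2)$.

Near this limit, the new load vector depends continuously on the old load vectors and on the old impedances divided by $L$. Induction therefore gives the following. If $|g|=g_0\,2^{n\gamma_*}$, there is a regular binary part with $2^{n+1}$ leaves whose load vector is as close as desired to type $(\lambda,g)$. Its lines at level $k$ have a common length $L_k$. The only requirement on $L_1,\dots,L_n$ is that each be sufficiently large, given the tolerance and the preceding lengths.

*3) The closing line.* Above this part place a line of length $L_{n+1}$, with angle $\theta_1$ and $|b|=\delta$. Let $W(b)$ be the resulting impedance. Then $W(b)/L_{n+1}$ can be made arbitrarily close to the map (7) with $P=\lambda Q+\operatorname{Re}(\bar gw)$.

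With $P=0$, that map has determinant $X(1-\delta^2)$. It sends $(q,\,b(j-q)/\zeta,\,0)$ to $(R,jb,0)$, the coefficient of $P$ in (7), where

$$q=\frac{R(1+\delta^2)}{X(1-\delta^2)}.$$

Restoring $P$ is a rank-one update, so the determinant becomes

$$X(1-\delta^2)\Big[1+\lambda q+\operatorname{Re}\frac{\bar g\,b\,(j-q)}{\zeta}\Big].\tag{9}$$

If $\delta|g|\ge2$, the last term has amplitude at least $2\sqrt{1+q^2}>1+\lambda q$ as the phase of $b$ varies. Thus, for sufficiently large lengths, **$\det W(b)$ takes both signs**.

**Theorem 1.** *Let $0<\delta<\sin\theta_1$, $0<d\le1$, and $m_q>0$. Consider feeders with lines of the form (6), bus degrees at most three, identical inverters, and load factors in $\{0,d\}$.*

*(a) If $N$ is a power of two and*

$$d\,\delta^2N^{\gamma_*}\ge40,$$

*then one such feeder with $N$ inverters has a positive real eigenvalue for every $m_p>0$ and every $\tau>0$. Its line lengths may be chosen to be integer multiples of any prescribed positive number.*

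*(b) For every $\ell>0$, some such feeder with the same instability property is a complete binary tree in which all lines have length $\ell$.*

*Proof.* (a) Write $N=2^{n+2}$ and take $L_0\ge m_q$. Since $4^{\gamma_*}<2$,

$$\delta g_02^{n\gamma_*}\ge d\delta^2N^{\gamma_*}/20\ge2.$$

The construction therefore gives a part with $N/2$ leaves for which $\det W(b)$ takes both signs.

Hold its top bus at $v=0$, and use the leaf flows as unknowns. Summing (1) along the path to each leaf gives a square system with matrix

$$F(s)=\mathbf A+s\mathbf M/\omega_0+\mathbf D(s).$$

Here $\mathbf A=\sum_e\mathbf 1_e\mathbf 1_e^\top\otimes A_e$, where $\mathbf 1_e$ indicates the leaves below $e$, and $\mathbf M$ is defined likewise. The block diagonal matrix $\mathbf D(s)$ gives the leaf voltages by (2).

The function $\det F(s)$ is real and continuous for $s>0$. The matrix $\mathbf M$ is the real form of the invertible complex matrix $-j\sum_e\mathbf 1_e\mathbf 1_e^\top\otimes X_e$, so $\det\mathbf M>0$. Since $\mathbf D(s)\to0$, it follows that $\det F(s)>0$ for large $s$.

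Now multiply each $\phi$ row by $s/m_p$ and let $s\downarrow0$. The limit is the static system (5) with top voltage zero. Its determinant $\chi(b)$ does not depend on $m_p$ or $\tau$.

Subtract the five path equations of the first leaf from those of every other leaf. These differences and the equations $P_i=d_iQ_i$ do not involve the closing line. By regularity, their solutions are parametrized by the total flow $x$. On those solutions the remaining five equations read $W(b)x=0$. Hence

$$\chi(b)=K\det W(b),$$

where $K\ne0$ does not depend on $b$.

Choose $b$ with $\chi(b)<0$. For every $m_p$ and $\tau$, the matrix $F(s)$ is then singular at some $s>0$. Join two copies of the part at their top buses. Use a null vector on one copy and its negative on the other. The voltages agree and flow is conserved at the common bus, so this is a growing mode of the islanded feeder.

(b) Take $L_0=\ell$ and choose $n$ with $\delta g_02^{n\gamma_*}\ge2$. For $k=1,\dots,n+1$ in turn, replace each level-$k$ line by one line followed by a complete binary tree of depth $h_k$. Give these lines length $\ell$ and the same $\theta$ and $b$ as the replaced line. At each of the $2^{h_k}$ ends, attach a copy of the part below.

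Modes that agree on all copies satisfy the equations of the original construction with

$$L_k=\ell\,2^{h_1+\dots+h_{k-1}}\,(2^{h_k+1}-1).$$

These lengths can be made successively as large as needed, and the argument of (a) applies. ∎

### B. Conditions for Existence of Positive Weights

The converse uses an energy weighted by a positive left null vector. This device is standard for directed graph Laplacians, where positivity follows from a maximum principle. Here positivity is obtained by bounding the amplification at each junction.

Fix $\gamma\in(\gamma_*,\frac12]$. Below, $c$ and $C$ are positive constants depending only on $\theta_1,\theta_2,\kappa,\gamma$, and $\asymp$ means equality up to such constants. Let $\eta>0$ be sufficiently small in terms of these four parameters, and put $c_*=\eta^3$. Assume that at each inverter

$$m_{q,i}\le c_*\ell_i,\qquad m_{p,i}(\tau_i+1/\omega_0)\le c_*\ell_i,\qquad d_i\le c_*,\tag{10}$$

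and that

$$\delta\le c_*,\qquad \Delta\,\delta^2N^\gamma\le c_*.\tag{11}$$

If $\delta=0$, replace it by a positive value that satisfies (11).

Multiply all negative- and zero-sequence coordinates, of both voltages and flows, by $\eta/\delta$. This changes neither the inverter equations nor the balanced matrices $A_e^0$ of $-jZ_e^0$. In the new coordinates,

$$\|\bar A_e-A_e^0\|\le C\eta\ell_e,\qquad \operatorname{Re}J^H\bar A_eJ\ge c\ell_e|J|^2,\qquad \|\bar A_e\|+\|M_e\|\le C\ell_e.\tag{12}$$

Moreover, the block of $\bar A_e$ from $(w,w')$ to $\rho$ has norm at most $\ell_e\delta^2/\eta$. These coordinates are used for the rest of Section III unless stated otherwise.

For a part containing a line, let $r$ be the resistance from its top bus to its grounded leaves when line $e$ is replaced by a resistor $\ell_e$.

**Lemma 1.** *Suppose the line matrices of a part satisfy $x^\top W_ex\ge c\ell_e|x|^2$ and $\|W_e\|\le C\ell_e$. Then the series and parallel rules give an invertible $W$, and $H=W^{-1}$ satisfies*

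$$u^\top Hu\ge c|u|^2/r,\qquad \|H\|\le C/r.$$

*For a second such family with $\|W_e-W_e'\|\le\varepsilon\ell_e$, one has $\|H-H'\|\le C\varepsilon/r$.*

*Proof.* Matrices with positive definite symmetric part are closed under sums and inverses, so the rules are well defined. Let $x_e$ be the flows for input $x$, and put $\mathcal E=\sum\ell_e|x_e|^2$. By (4), any conserved flow $y_e$ with input $y$ satisfies

$$y^\top Wx=\sum_ey_e^\top W_ex_e.$$

Taking $y_e=x_e$ gives $x^\top Wx\ge c\mathcal E\ge cr|x|^2$, because the resistive flow minimizes dissipation. Taking $y_e$ to be $y$ times the unit resistive flow gives $|Wx|\le C(r\mathcal E)^{1/2}$. Hence $\mathcal E\le Cr|x|^2$ and $\|W\|\le Cr$, and the bounds on $H$ follow.

Finally, let $y_e$ be the flows of the network with matrices $W_e'^\top$. Then (4) gives

$$y^\top(W-W')x=\sum_ey_e^\top(W_e-W_e')x_e.$$

The right side is at most $C\varepsilon r|x||y|$. Now use $H-H'=H(W'-W)H'$. ∎

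Put $p=1/(1-\gamma)\in(1,2]$ and $\|x\|_p^p=|Q|^p+|w|^p+|w'|^p$. Let $W_e^0=\operatorname{diag}(\operatorname{Im}z_e,-jz_e,-jz_e')$.

**Lemma 2.** *Let two parts with $r_1\le r_2$ meet at a bus, and suppose $\|W_e-W_e^0\|\le C\eta\ell_e$ on all their lines. For every $u$, the flows $x_i=H_iu$ satisfy*

$$\big(\|x_1\|_p^p+\|x_2\|_p^p\big)^{1/p}\le\|x_1+x_2\|_p-c|x_2|.$$

*Proof.* Consider first $f(t)=[(1+t^p)^{2/p}-1-t^2]/t$ on $(0,1]$. With $k=2/p$ and $y=t^p$,

$$t^2f'(t)=1-y^k-(1-y^2)^{k-1}(1-y)^{2-k}.$$

Two applications of the weighted arithmetic–geometric mean inequality give

$$(1-y^2)^{k-1}(1-y)^{2-k}\le1-\big[(k-1)y^2+(2-k)y\big]\le1-y^k.$$

Thus $f(t)\le f(1)=4^{1-\gamma}-2$. This is strictly less than $2\cos\alpha$, because $\gamma>\gamma_*$.

If complex numbers $a,b$ make an angle at most $\alpha$ and $|b|=t|a|$, then $|a+b|^2\ge|a|^2(1+t^2+2t\cos\alpha)$. The bound on $f$ therefore yields

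$$|a+b|^p-|a|^p-|b|^p\ge c\,t\,|a|^p\qquad(0\le t\le1).\tag{13}$$

Now normalize $|u|=r_1$, and put $t=r_1/r_2$ and $x_i^0=H_i^0u$. Each $H_i^0$ is diagonal, with entries of modulus $\asymp1/r_i$. Corresponding entries of $H_1^0$ and $H_2^0$ make an angle at most $\alpha$, since series and parallel connection preserve a sector.

Write $\Phi=\|\cdot\|_p^p$ and

$$\Gamma(x_1,x_2)=\Phi(x_1+x_2)-\Phi(x_1)-\Phi(x_2)=\int_0^1D\Phi(x_1+\sigma x_2)\,x_2\,d\sigma-\Phi(x_2).$$

Applying (13) to each of the three components gives $\Gamma(x_1^0,x_2^0)\ge ct$. By Lemma 1, $|x_1-x_1^0|\le C\eta$ and $|x_2-x_2^0|\le C\eta t$. The derivative $D\Phi$ is Hölder continuous with exponent $p-1$, so these perturbations change $\Gamma$ by at most $C\eta^{p-1}t$. Hence $\Gamma(x_1,x_2)\ge ct$ for small $\eta$. Taking $p$-th roots completes the proof, since $|x_1|\asymp1$ and $|x_2|\asymp t$. ∎

**Lemma 3.** *For every choice of root, every part is regular and has $|\mathbf d|\le C\eta$.*

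*Proof.* Put $\beta=\Delta\delta^2/\eta^2$, so that $\beta N^\gamma\le\eta$. It is shown by induction that a part with $n$ leaves is regular and satisfies

$$\mathbf d=\lambda e_Q+\xi,\qquad \lambda\in[\min d_i,\max d_i],\qquad |\xi^\top x|\le\beta n^\gamma\|x\|_p\ \text{ for all }x.\tag{14}$$

Only the parallel step needs proof. Let $n=n_1+n_2$ and $r_1\le r_2$. By (12) and the induction hypothesis, all lines of the two parts satisfy $\|W_e-W_e^0\|\le C\eta\ell_e$. Lemmas 1 and 2 therefore apply, and the union is regular.

The block of each $W_e$ from $(w,w')$ to $\rho$ has norm at most $\varepsilon\ell_e$, where

$$\varepsilon=C(\delta^2/\eta+\beta n^\gamma)\le C\eta.$$

Deleting these blocks gives a block triangular network, in which $Q_i$ depends on $\rho$ alone. Comparison with that network through Lemma 1 gives

$$Q_i=y_i\rho+O(\varepsilon|u|/r_i),\qquad y_i\asymp1/r_i.$$

Set $\mu=y_1/(y_1+y_2)$. Since $1-\mu\le Cr_1/r_2$,

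$$|Q_1-\mu Q|=|(1-\mu)Q_1-\mu Q_2|\le C\varepsilon|u|/r_2\le C\varepsilon|x_2|.$$

With $\lambda=\mu\lambda_1+(1-\mu)\lambda_2$, the parallel rule gives

$$\xi^\top x=(\lambda_1-\lambda_2)(Q_1-\mu Q)+\xi_1^\top x_1+\xi_2^\top x_2.$$

Hölder's inequality with exponents $1/\gamma$ and $p$, followed by Lemma 2, yields

$$|\xi^\top x|\le C\Delta\varepsilon|x_2|+\beta n^\gamma\big(\|x\|_p-c|x_2|\big).$$

Finally, $\Delta\varepsilon=C(\eta\beta+\Delta\beta n^\gamma)\le C\eta\beta n^\gamma$. For small $\eta$, this proves (14). ∎

**Lemma 4.** *There are bus vectors $a=(\pi,\sigma)\in\mathbb R\times\mathbb R^5$ and flows $f_e\in\mathbb R^5$, conserved at passive buses, such that*

$$\nabla a_e=\bar A_e^\top(0,f_e),\qquad \sigma_i=-d_i\pi_ie_Q\ \text{ at leaves},\tag{15}$$

*and*

$$\pi>0,\qquad|\sigma|\le C\eta\pi,\qquad|\nabla\pi_e|\le C\ell_e|f_e|\le C\eta\pi_e.\tag{16}$$

*Here $\pi_e$ is the value at the upper end of $e$. Moreover, for every bus function $y\ge0$, with $y_e$ its larger value on $e$,*

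$$\sum_e\frac{\ell_e|f_e|^2y_e^2}{\pi_e}\le C\eta^2\Big(\sum_e\frac{\pi_e|\nabla y_e|^2}{\ell_e}+\sum_{\text{leaves }i}\frac{\pi_iy_i^2}{\ell_i}\Big).\tag{17}$$

*Proof.* With $n$ buses, (15) and conservation are $11n-6$ homogeneous equations in $11n-5$ unknowns. Take a nonzero solution.

Root the feeder at any passive bus $k$, and let $\mathbf d$ be the load vector of the whole feeder. For the static solution with input $x$, two uses of (4) give

$$\pi_k\mathbf d^\top x+\sigma_k^\top x=\sum_e\nabla a_e^\top J_e=\sum_ef_e^\top\nabla u_e=0.$$

Hence $\sigma_k=-\pi_k\mathbf d$, and Lemma 3 gives $|\sigma|\le C\eta|\pi|$ at every bus.

By (12), $c\ell_e|f_e|^2\le f_e^\top\nabla\sigma_e$. On a line with ends $k$ and $i$, it follows that

$$|\nabla\pi_e|\le C\ell_e|f_e|\le C\eta(|\pi_k|+|\pi_i|).$$

Thus adjacent values of $\pi$ either both vanish, or have the same sign and differ by at most a factor of two. If $\pi$ vanished everywhere, so would $\sigma$ and $f$. After a possible change of sign, (16) follows.

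Inequality (17) is proved by the usual Caccioppoli argument. Suppose first that $y=0$ at the leaves, and let $S$ be the left side of (17). By (4),

$$\sum_ef_e^\top\nabla(\sigma y^2/\pi)_e=0.$$

Expand each difference so that $\nabla\sigma_e$ is multiplied by the value of $y^2/\pi$ at the end where $y$ is larger. Use $f_e^\top\nabla\sigma_e\ge c\ell_e|f_e|^2$, the bounds (16), and

$$|\nabla(y^2/\pi)_e|\le C\big(y_e|\nabla y_e|/\pi_e+y_e^2|\nabla\pi_e|/\pi_e^2\big).$$

The result is $cS\le C\eta\sum|f_e|y_e|\nabla y_e|+C\eta S$. The Cauchy–Schwarz inequality then gives (17).

For general $y$, apply this case after setting the leaf values to zero. By (16), the resulting changes are bounded by a constant times the leaf term on the right of (17). ∎

### C. Sufficient Conditions for Stability

**Theorem 2.** *Fix $0<\theta_1<\theta_2<\pi/2$, $\kappa\ge1$, and $\gamma\in(\gamma_*,\frac12]$. There is $c_*>0$, depending only on these parameters, such that every feeder satisfying (3), (10), and (11) is stable.*

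*Proof.* Consider an eigenvector with $\operatorname{Re}s\ge0$. By (2),

$$|s\phi_i|\le2m_{p,i}|J_i|,\qquad|\rho_i|\le m_{q,i}|J_i|.\tag{18}$$

*Step 1: the mode is slow.* In this step use the original coordinates. Suppose $s\ne0$, which forces $J\ne0$. Let $\mathcal J$ be the real matrix of multiplication by $j$. By (1) and (3),

$$\operatorname{Re}J_e^H\mathcal J\nabla v_e\ge(\cos\theta_2-\delta)\,\ell_e|J_e|^2.$$

Sum over the lines, and apply (4), (10), and (18). This gives $\cos\theta_2-\delta\le c_*(1+2\omega_0/|s|)$. Hence $|s|\le\eta\omega_0$.

*Step 2: a weighted identity.* Return to the scaled coordinates, and replace each leaf voltage by $(\phi_i,0)$. Then $\nabla v_e=\bar A_eJ_e+\epsilon_e$. The error $\epsilon_e$ equals $sM_eJ_e/\omega_0$, plus the $\rho$ component $-m_{q,i}\tau_isQ_i/(1+\tau_is)$ on a leaf line. In particular,

$$|\epsilon_e|\le C\eta\ell_e|J_e|,\qquad|\nabla v_e|\le C\ell_e|J_e|.$$

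Put $E=\sum_e\pi_e\ell_e|J_e|^2$. Apply (17) to $y=|u|$ and to $y=|s\phi|/\omega_0$, using (18) at the leaves. In both cases the Cauchy–Schwarz inequality gives

$$\sum_e\ell_e|f_e|\,y_e\,|J_e|\le C\eta E.\tag{19}$$

Now apply (4) to $\psi=\phi\,a+\pi\,(0,u)$:

$$\sum_e\nabla\psi_e^HJ_e=-\sum_i\pi_i\bar\phi_i(P_i-d_iQ_i).\tag{20}$$

By (2),

$$P_i-d_iQ_i=\frac{s(1+\tau_is)\phi_i}{m_{p,i}}-\frac{d_i\tau_isQ_i}{1+\tau_is}.$$

Since $\operatorname{Re}[s(1+\tau_is)]\ge-\tau_i|s|^2$, (18) bounds the real part of the right side of (20) above by

$$6\sum_i\pi_i\tau_im_{p,i}|J_i|^2\le C\eta E.$$

*Step 3: the left side.* On a line from $k$ to $i$,

$$\nabla\psi=\pi_k\nabla v+(\nabla\phi)(0,\sigma_k)+(\nabla\pi)(0,u_i)+\phi_i\nabla a.$$

By (12), the first term contributes at least $cE$ to the real part of (20). The second contributes $O(\eta E)$ by (16). The third contributes $O(\eta E)$ by (16) and (19).

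By (15), the fourth contributes $\sum_e\bar\phi_if_e^\top(\nabla u_e-\Pi\epsilon_e)$. Since $f$ is conserved and $u=0$ at the leaves, $\sum_ef_e^\top\nabla(\bar\phi u)_e=0$. Therefore, by (19),

$$\sum_e\bar\phi_if_e^\top\nabla u_e=-\sum_e(\nabla\bar\phi_e)f_e^\top u_k=O(\eta E).$$

The term $sM_eJ_e/\omega_0$ in $\epsilon_e$ also contributes $O(\eta E)$, by the second case of (19). The additional term at leaf $i$ contributes at most

$$|f_e|\,m_{q,i}\tau_i|s\phi_i||J_i|\le C\eta\,\pi_i\ell_i|J_i|^2.$$

Thus $cE\le C\eta E$, and $E=0$. All flows vanish, so $s=0$ and the eigenvector is a common rotation.

*Step 4: simplicity.* A Jordan chain at zero would give a solution with $\dot\phi_i=1$ and with $J$ and $u$ constant in time. Then $P_i-d_iQ_i=1/m_{p,i}$, and

$$-\sum_i\frac{\pi_i}{m_{p,i}}=\sum_e\nabla a_e^\top J_e=\sum_ef_e^\top\nabla u_e=0.$$

This contradicts $\pi>0$. ∎

The inequalities (10) involve only an inverter, its load, and its own line. Interior lines may have any lengths. The size enters only through (11), and it drops out when $\delta=0$ or $\Delta=0$.

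## IV. Consequences

### A. Conservativeness of Distributed Conditions

A *test of radius $r$* accepts or rejects each bus as a function of the subnetwork within $r$ lines of it. The test may use all impedances, loads, and controller parameters in that subnetwork, in any way. It *certifies* a feeder if every bus is accepted. It is *sound* if every certified feeder, of any size, is stable. Pairwise conditions are tests of bounded radius.

Let the *nominal star* have three arms, each made of $2r+2$ sections of impedance $\ell e^{j\theta}I$. Its three inverters are identical and unloaded. An *$\varepsilon$-star* is obtained by changing each section impedance by at most $\varepsilon\ell$ in norm and adding loads $G_i\le\varepsilon$.

**Corollary 1.** *Fix $r\ge1$, $\theta\in(0,\pi/2)$, positive $\ell,m_q,\tau$, and a sound test of radius $r$. For every $\varepsilon>0$, some $\varepsilon$-star is rejected along a sequence of gains $m_p\to0$. If $m_q/\ell$ and $\varepsilon$ are sufficiently small, that star is stable for all sufficiently small $m_p$.*

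*Proof.* It suffices to consider small $\varepsilon$. Apply Theorem 1(a) with

$$\theta_1=\theta-\varepsilon/2,\qquad\theta_2=\theta+\varepsilon/2,\qquad\delta=\varepsilon/2,\qquad d=2m_q\varepsilon,$$

and with line lengths that are multiples of $(2r+2)\ell$. Cut all lines into sections of length $\ell$, which does not alter the dynamics.

Each neighborhood of radius $r$ now contains at most one bus of degree different from two. It therefore also occurs in an $\varepsilon$-star. Choose one such star for each bus. For every $m_p$ the feeder is unstable, so one of these finitely many stars is rejected. Some fixed star is thus rejected along a sequence $m_p\to0$.

The last assertion is Theorem 2 with $N=3$ and a fixed sector around $\theta$. ∎

The star has a nonempty interval $(0,m_p^*)$ of stable gains, but the test certifies no interval of that form. In the measure used in [1], which compares the certified and true gain limits, its conservativeness is 100%. This holds for any Lyapunov function or multiplier from which the test might be derived.

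### B. Effect of Conductor Type

The feeders of Theorem 1(a) satisfy (10) when their lines are long and $d\le c_*$. Fix $0<\delta\le c_*$ and a sufficiently large power of two $N$. Let $\Delta_{\max}$ be the supremum of the bounds on $\Delta$ that guarantee stability of all $N$-inverter feeders satisfying (3) and (10). The two theorems give

$$c_*\,\delta^{-2}N^{-\gamma}\le\Delta_{\max}\le40\,\delta^{-2}N^{-\gamma_*}.$$

Since $\gamma$ may be arbitrarily close to $\gamma_*$, the exponent is exact in the limit of small unbalance. It depends only on the spread of conductor angles:

| $\alpha$ | 15° | 30° | 45° | 60° | 75° | $\to90°$ |
|---|---|---|---|---|---|---|
| $\gamma_*$ | 0.012 | 0.050 | 0.114 | 0.208 | 0.334 | $\to1/2$ |

The constructed feeders are very large for mild parameters. With $d=\delta=0.1$ and $\alpha=60°$, Theorem 1(a) requires more than $10^{22}$ inverters. They limit what a size-independent condition can certify, even on three inverters, and are not a prediction of failure in existing feeders. Theorem 2 gives two remedies on unbalanced feeders: supply the test with a bound on $N$, or choose the *Q-V* gains so that the load factors agree.

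### C. Effect of Model Reduction

The instability is also present in reduced-order models. In the proof of Theorem 1(a), let $Y(s)$ and $D_+(s)$ be the positive-sequence blocks of $(\mathbf A+s\mathbf M/\omega_0)^{-1}$ and $\mathbf D(s)$. Then

$$\det F=\det(\mathbf A+s\mathbf M/\omega_0)\,\det D_+\,\det(D_+^{-1}+Y).$$

The first factor is positive at $s=0$, and $(s/m_p)^{N/2}\det D_+\to m_q^{N/2}$. Thus $\chi(b)<0$ makes the last factor negative at $s=0$.

With passive buses eliminated, the quasi-static model replaces $Y(s)$ by $Y(0)$, and the model [1, (8)] replaces it by $Y(0)+sY'(0)$. Both give polynomials with this negative constant term. The leading coefficient is positive in the first case. It is positive in the second whenever the matrix $\tau\Lambda_q-B'$ of [1] has positive definite symmetric part. In those cases there is again a positive real eigenvalue.

## V. Conclusion

For radial feeders with locally supplied resistive loads, size-independent local stability conditions exist when the lines are balanced, and also when the unbalance is small and the load factors agree. They cannot be extended to cover small unbalance and small unequal loads together, at any fixed radius. The obstruction is measured by $\Delta\delta^2N^{\gamma_*}$, and the exponent $\gamma_*=\log_2\sec(\alpha/2)$ is sharp as the unbalance tends to zero.

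The negative results apply to any class of networks that contains these feeders. The sufficient condition does not cover meshed networks, loads at interior buses, or nonzero steady-state flows, and its constant has not been evaluated numerically. As in [1], the model omits the inner control loops and the double-frequency power ripple. Finding practical constants and the smallest unstable feeder remains open.
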